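# Learning the VCG Outcome in Every Equilibrium under Private Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated welfare-maximising mechanism design when agents discover their values through noisy rewards that nobody else observes. Existing regret bounds for this problem assume truthful reporting, and justify the assumption by showing that a lie gains little. We show that this argument cannot rule out linear regret, and replace it with a guarantee on rational play. We give a prior-free mechanism for general multi-parameter markets in which *every* Bayes–Nash equilibrium, under every prior, has welfare regret $\tilde O(\sqrt T)$ over $T$ rounds. In all these equilibria, the expected utilities of each agent and of the seller are within $\tilde O(\sqrt T)$ of their VCG values. The agents may be fully patient, hold correlated information, and talk to each other. The rate is optimal up to logarithmic factors even when rewards are public. The power of the logarithm grows with the market size. For any fixed $\eta>0$, we also obtain the rate $T^{1/2+\eta}$ with polynomial dependence on the numbers of agents and allocations.

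## 1 Introduction

The VCG mechanism (Vickrey, 1961; Clarke, 1971; Groves, 1973) selects the best outcome for a group of self-interested agents, provided that they know their values. Often they do not. A cloud customer, for example, finds out what a service level is worth by running her workload on it. The provider must let her experiment, and must then rely on her account of the result.

Kandasamy, Gonzalez, Jordan and Stoica (2020) formalised this as a bandit problem. Their algorithm, VCG-Learn, has regret $\tilde O(T^{2/3})$ when agents report truthfully, and they bound the gain from misreporting at the same rate. They expect incentive requirements to stand in the way of the usual $\sqrt T$ rate.

These guarantees do not say what happens when agents actually optimise. An agent who can gain $T^{2/3}$ by lying will lie, and the others will respond. Repetition also lets agents reward and punish one another. We ask how much welfare and revenue a seller can secure when she chooses the mechanism and the agents choose the equilibrium.

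**Setting:** We use the market model of Kandasamy et al. On each round the mechanism picks an outcome, and each agent privately observes a stochastic reward for her allocation. Values are drawn from an arbitrary prior which the mechanism does not know. Each agent maximises her undiscounted expected utility.

| Mechanism | Welfare regret, truthful agents | Welfare regret, worst equilibrium | Expected agent and seller regrets, worst equilibrium |
|---|---|---|---|
| VCG-Learn | $\tilde O(T^{2/3})$ | $\Omega(T)$ | $\Omega(T)$ |
| Algorithm 1, fixed $L$ | $\tilde O(T^{1/(2-2^{-L})})$ | $\tilde O(T^{1/(2-2^{-L})})$ | $\tilde O(T^{1/(2-2^{-L})})$ |
| Algorithm 1, $L=\lceil\log_2\log_2T\rceil$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ |

*Table 1: Rates for a fixed market. $L$ is the number of stages in Algorithm 1.*

**Our Contributions:**

1. We show that asymptotic incentive guarantees cannot certify performance. If truthful play is an approximate equilibrium with small regret, then a comparably good approximate equilibrium has linear regret (Theorem 1).
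2. We give a mechanism in which, in every equilibrium, all bids stay close to the agents' sample means, even after a deviation (Theorem 2). No equilibrium refinement is needed.
3. We deduce that every equilibrium has $\tilde O(\sqrt T)$ welfare regret and gives everyone their VCG utility, in expectation, up to $\tilde O(\sqrt T)$ (Theorem 3). In particular, tacit collusion cannot take more than this from the seller.

Section 2 reviews related work and Section 3 sets up the problem. Sections 4, 5 and 6 contain the hardness result, the algorithm and its guarantees. The proofs are in Sections 7 and 8.

## 2 Related Work

Learning from self-reported rewards was studied by Nazerzadeh et al. (2008) for a single item and by Kandasamy et al. (2020) in general. Later work treats Markov decision processes (Qiu et al., 2024) and pairwise feedback (Robertson and Koyejo, 2023; Landolt et al., 2025). These papers combine a regret bound for truthful agents with approximate truthfulness. We know of no earlier bound for this multi-parameter model that covers all equilibria.

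In pay-per-click auctions the mechanism observes the stochastic feedback itself. There, deterministic truthful mechanisms incur $T^{2/3}$ regret (Babaioff et al., 2014; Devanur and Kakade, 2009), while randomised ones achieve $\sqrt T$ (Babaioff et al., 2015). Kleine Buening et al. (2024) bound regret in every equilibrium of a recommendation problem, again with observed rewards. When strategic arms can withhold private rewards, Braverman et al. (2019) construct collusive approximate equilibria against low-regret algorithms, and Ben Yahmed et al. (2024) do so using side communication.

Efficient dynamic mechanisms (Bergemann and Välimäki, 2010; Athey and Segal, 2013) have a truthful equilibrium when the law of the type process is known. Csóka (2021) obtains efficiency in all equilibria when types evolve independently under a known law from known initial types. Csóka (2025) treats reported initial types. In our setting no law is known. Moreover, one agent's rewards may be informative about another's values, so posterior values are interdependent. Requiring all equilibria to be good is the subject of implementation theory (Abreu and Matsushima, 1992). Bergemann and Morris (2009) and Penta (2015) achieve it without a prior when interdependence satisfies a contraction condition, and one step of our proof uses that idea.

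Several other ingredients are borrowed. Chiesa, Micali and Zhu (2014) studied undominated VCG bids of agents who know their values approximately, and showed that errors can accumulate in a staircase across bundles. Our Lemma 7 uses the same structure. We make incentives strict with a random posted price (Becker et al., 1964) and force rational play after deviations with trembles (Selten, 1975). Late reports that set other agents' payments are due to Mezzetti (2004). The price estimator follows Rhee and Glynn (2015), and the stage lengths come from batched bandits (Perchet et al., 2016; Gao et al., 2019). What is new is an adaptive elimination procedure whose equilibria can all be controlled by backward induction.

## 3 Problem Description

### 3.1 The VCG benchmark

There are $n\ge2$ agents, a set $\mathcal S$ of $m\ge2$ allocations, and a set of outcomes $\Omega\subseteq\mathcal S^n$. Outcome $\omega$ gives agent $i$ the allocation $s_i(\omega)$. Let $d=nm$. We assume that each of the $d$ pairs $(j,s)$ is attainable, and fix an outcome $\omega^{j,s}$ with $s_j(\omega^{j,s})=s$.

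Agent $i$ has values $v_i:\mathcal S\to[0,1]$, and we write $v_i(\omega)=v_i(s_i(\omega))$. The seller has known values $v_0:\Omega\to[-n,0]$. Put
$$V=v_0+\sum_{i=1}^n v_i,\qquad V_{-i}=V-v_i,\qquad V^*=\max_\Omega V,\qquad V^*_{-i}=\max_\Omega V_{-i}.$$
Agent $i$'s VCG utility is $u_i^*=V^*-V^*_{-i}\in[0,1]$.

On round $t\le T$ the mechanism picks an outcome $\omega_t$ and prices $p_{it}$. Agent $i$'s utility is $U_{iT}=\sum_t(v_i(\omega_t)-p_{it})$. Following Kandasamy et al., the welfare, agent and seller regrets are
$$R_T=TV^*-\sum_tV(\omega_t),\qquad R_{iT}=Tu_i^*-U_{iT},\qquad R_{0T}=R_T-\sum_{i=1}^nR_{iT}.\tag{1}$$
Here $R_{0T}$ is the seller's shortfall from her VCG utility. The *VCG regret* is $\bar R_T=\max(nR_T,\sum_{i=1}^nR_{iT},R_{0T})$.

### 3.2 Equilibria under private bandit feedback

Nature draws $Z=(v,X,\zeta)$, whose components are as follows.

- The values $v$ have an arbitrary joint distribution.
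- The sequence $X_{i,s,1},\dots,X_{i,s,T}$ lists the rewards that agent $i$ observes on successive rounds in which she receives $s$. Given $v$, it is i.i.d. and $\sigma$-sub-Gaussian with mean $v_i(s)$. Different sequences may be dependent.
- The private signals $\zeta_1,\dots,\zeta_n$ may be arbitrarily correlated with each other and with $(v,X)$. They include any randomness the agents use.

We call the law of $Z$ the *prior*. The mechanism knows only $\Omega$, $v_0$, $\sigma$ and $T$, and its coins are independent of $Z$.

Agent $i$ sees $\zeta_i$ at the start. She later sees the outcomes, the mechanism's announcements, and her own rewards and prices. Agents may exchange unverifiable messages at any time. They do not see each other's bids or the mechanism's coins.

A strategy is an *$\varepsilon$-best response* if no other strategy raises $\mathbb E[U_{iT}]$ by more than $\varepsilon$. A profile of $\varepsilon$-best responses is an *$\varepsilon$-equilibrium*, and $\varepsilon=0$ gives a Bayes–Nash equilibrium. Since signals are arbitrary, this includes correlated equilibria and the case of complete information.

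## 4 A Hardness Result

Consider the *single-item market*, where one item goes to one of two agents on each round. The seller's values are zero, as is the value of not receiving the item.

**Theorem 1.** *The following hold in the single-item market.*

1. *For $\sigma=1$, there is a prior under which every mechanism and every strategy profile have $\mathbb E[R_T]\ge\sqrt T/30$.*
2. *Suppose that, for all fixed values and noiseless rewards, truthful play in some mechanism is an $\varepsilon$-equilibrium with $\mathbb E[R_T]\le R$. Then for the values $(2/3,1/3)$, this mechanism has a $2(R+\varepsilon)$-equilibrium with $\mathbb E[R_T]\ge(T-R)/3$.*
3. *For these values and any hyperparameters, VCG-Learn has an exact equilibrium with zero revenue and $R_T\ge T/3-O(T^{2/3})$.*

Part 1 is the standard bandit lower bound, and part 3 is the familiar bad equilibrium of the Vickrey auction. Part 2 explains why we work with essentially exact equilibria. Once we disregard gains of the size of $R+\varepsilon$, a profile with linear regret is as well justified as truthful play.

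**Proof sketch:** In parts 2 and 3 the agents behave as if their values were $(0,1)$. The first then finds the item too expensive, and the second already receives it. Section 7 has the details.

## 5 Algorithm

The algorithm runs a sequence of auctions over a shrinking set of outcomes. Its one hyperparameter is the number of stages $L\ge1$. Define
$$J=\lceil\log_2T\rceil,\qquad a=T^{1/(2-2^{-L})},\qquad D=300d^2L,\qquad \nu=4(1+\sigma)dLJ,$$
$$N_k=\lceil a^{2-2^{-k}}/D\rceil\quad(0\le k<L),\qquad N_L=T,$$
$$\tau_k=(1+\sigma)L^2J\,(2000d^3)^{L+2-k}\,a\quad(1\le k\le L+1),\qquad \theta_k=\frac{6m\,\tau_{k+1}}{N_k}\quad(1\le k\le L).$$
Here $\theta_k$ will bound the distortion of bids in stage $k$, and $\tau_k$ will bound the effect on an agent of all distortions from stage $k$ onwards. Our regret bounds are stated in terms of
$$\rho=\tau_1=(1+\sigma)L^2J\,(2000d^3)^{L+1}\,T^{1/(2-2^{-L})}.\tag{2}$$
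We assume throughout that $\rho\le T$. Finally, let $A_\ell=2^\ell\lceil a\rceil$, and let $H$ be the largest integer with $dA_H\le T/4$.

**Auctions.** An auction has a menu of *options*, a subsidy $\beta(o)$ for each option $o$, and a *reference option* $r$ with $\beta(r)=0$. A *bid* maps a set of *labels* to the grid $\{0,1/T,\dots,1\}$. Stage $k$ starts with a set $\Omega_k$ of surviving outcomes. Let $\mathcal S_{ik}=\{s_i(\omega):\omega\in\Omega_k\}$. There are two kinds of auction.

- In the *leader auction*, the menu is $\Omega_k$, there are no subsidies, and agent $i$'s labels are $\mathcal S_{ik}$. The winner $\lambda_k$ is called the leader. The reference option is $\lambda_{k-1}$.
- In the *trial* of the pair $(j,s)$, the menu contains each $\omega\in\Omega_k$ with $s_j(\omega)=s$, with subsidy $3n\theta_k$. It also contains the reference option $\bot$, which means "play the leader instead". Agent $i$'s labels are $\mathcal S_{ik}\cup\{\bot\}$, where the label $\bot$ stands for the allocation $s_i(\lambda_k)$.

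For a function $f$ on agent $i$'s labels, $f(\omega)$ means $f(s_i(\omega))$. All values at $\bot$ are those at $\lambda_k$. The winner of an auction maximises $B=v_0+\beta+\sum_jb_j$, with ties broken in a fixed order. We write $B_{-i}=B-b_i$.

> **Algorithm 1**
>
> 1. Secretly enter *decoy mode* with probability $1/T$, and *real mode* otherwise. Lines 2–6 describe real mode.
> 2. *Stage 0.* Play each $\omega^{j,s}$ for $N_0$ rounds. Set $\Omega_1=\Omega$, and let $\lambda_0$ be a fixed outcome.
> 3. *Stages $k=1,\dots,L-1$.*
>    - Hold the leader auction. Announce $\lambda_k$ and play it for $36d^2N_k$ rounds.
>    - Hold all $d$ trials simultaneously. Announce the winners and play each for $N_k$ rounds. A pair is *retained* if $\bot$ did not win its trial.
>    - Set $\Omega_{k+1}=\{\lambda_k\}\cup\{\omega\in\Omega_k:(j,s_j(\omega))\text{ is retained for all }j\}$.
> 4. *Stage $L$.* Hold the leader auction and announce $\lambda_L$.
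> 5. *Audit.* For $\ell=0,1,\dots,H$, play each $\omega^{j,s}$ until it has had $A_\ell$ audit rounds in total (counted separately for each pair), and then collect sealed bids $c^\ell_i$ with labels $\mathcal S$. After each level, stop with probability $1/2$. Let $\Lambda$ be the last level reached.
> 6. Play $\lambda_L$ in all remaining rounds, and collect the charges (4) in equal instalments over these rounds.

**Charges.** For a profile $c$ of functions on $\mathcal S$, let $C_{-i}=v_0+\sum_{j\ne i}c_j$ and $\phi_i(c,\omega)=\max_\Omega C_{-i}-C_{-i}(\omega)\in[0,2n]$. Thus $\phi_i(v,\omega)=V^*_{-i}-V_{-i}(\omega)$ is the VCG price of $\omega$. The audit estimates it by
$$P_i(\omega)=\phi_i(c^0,\omega)+\sum_{\ell=1}^{\Lambda}2^\ell\big(\phi_i(c^\ell,\omega)-\phi_i(c^{\ell-1},\omega)\big).\tag{3}$$
The *length* $T_\alpha$ of an auction $\alpha$ is the number of rounds for which its winner is played. For the last auction we use the expectation of this number over $\Lambda$, so all lengths are constants. If auction $\alpha$ has winner $o_\alpha$ and reference option $r_\alpha$, agent $i$'s total charge is
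$$\sum_\alpha T_\alpha\big(B^\alpha_{-i}(r_\alpha)-B^\alpha_{-i}(o_\alpha)+P_i(r_\alpha)\big),\tag{4}$$
where $P_i(\bot)$ and $\phi_i(\cdot,\bot)$ are evaluated at the leader of that stage.

**Decoy mode.** Here each winner is drawn uniformly from its menu, the audit runs to level $H$, and the charges (4) are waived. Round $T$ is used for a *test*. The mechanism picks one submitted bid $b$ uniformly, say agent $i$'s. It draws two of its labels $x,y$ independently and uniformly, and a price $p$ uniformly from $[-1,1]$. If $b(x)-b(y)\ge p$, agent $i$ receives allocation $x$ at price $p$. Otherwise she receives $y$ for free.

**Truthful bids.** Let $\hat v_i^N(s)$ be the grid point nearest to the mean of $X_{i,s,1},\dots,X_{i,s,N}$. The *truthful bid* is $\hat v_i^{N_{k-1}}$ in stage $k$ and $\hat v_i^{A_\ell}$ at audit level $\ell$. By the definition of $\Omega_k$, the agent has always observed the rewards she needs, in either mode. A proxy can therefore bid for an agent who simply reports her rewards.

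The design addresses three difficulties. First, beating $T^{2/3}$ requires adaptive exploration, which lets agents react to one another. The subsidies are sized so that an auction's own stakes outweigh any later reaction. Second, a wrong elimination can cost order $T$, far more than a trial is worth. But this risk pushes agents in one direction only, towards retention, and the separate label $\bot$ lets us use that fact. Third, VCG prices depend on outcomes that are eliminated early. The audit measures these accurately in expectation while rarely running for long.

## 6 Main Results for Algorithm 1

Fix any prior and let $\delta=2^{-(2dLJ)^2}$. Call a strategy profile *stable* if each agent either always bids truthfully or plays a $\delta$-best response. Every Bayes–Nash equilibrium is stable. When signals, rewards and message transcripts take finitely many values, the game is finite and an equilibrium exists by Nash's theorem.

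### 6.1 Bids in equilibrium

An *occasion* is an auction or an audit level. A *history* at an occasion is a possible list of the winners announced before it. Prices are zero until bidding ends. Hence, by induction over time, a strategy profile determines all observations, messages and bids from $Z$ and the history, in the same way in both modes. Write $b_i^\alpha(Z,h)$ for agent $i$'s bid at occasion $\alpha$ after history $h$.

The *distortion* of a bid $b$ is $\hat e=b-\hat v$, where $\hat v$ is the truthful bid. Let $\operatorname{osc}f=\max f-\min f$. A bid is *accurate* if

- $\operatorname{osc}\hat e\le\theta_k$, in the leader auction of stage $k$;
- $|\hat e(x)-\hat e(\bot)|\le\theta_k$ for all labels $x$, in a trial of stage $k$;
- $\operatorname{osc}\hat e\le6m\nu/\sqrt{A_\ell}$, at audit level $\ell$.

**Theorem 2.** *In every stable profile, with probability at least $1-T^{-d^2}$ over $Z$, the bids $b_i^\alpha(Z,h)$ are accurate for all agents $i$, all occasions $\alpha$ and all histories $h$.*

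The theorem covers histories that would follow a deviation, so it also limits the threats an equilibrium can contain.

**Proof sketch:** If a bid is inaccurate, its sorted distortions contain a large gap. The agent can lower all entries above the gap by one grid step. If the winner is unchanged, nobody notices, and she gains in the test. If the winner changes, she gains a definite amount in that auction. Working backwards, we show that this gain covers her loss later. For trials we first exclude bids that favour $\bot$, after which the best outcome is safe, and then exclude bids that oppose $\bot$. For leader auctions we halve the distortion repeatedly.

### 6.2 Bounding the welfare, agent, and seller regrets

Our main result is the following.

**Theorem 3.** *For every prior and every stable profile,*
$$\mathbb E[R_T]\le2\rho,\qquad \mathbb E\big|\mathbb E[R_{iT}\mid Z]\big|\le2\rho\ \ (1\le i\le n),\qquad \mathbb E\big|\mathbb E[R_{0T}\mid Z]\big|\le2(n+1)\rho,$$
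*and $\mathbb E[\bar R_T]\le4n\rho+164\,nd\nu\,T/\sqrt a$. With probability at least $1-T^{-d^2}$, all prices satisfy $|p_{it}|=O(\sqrt d\,\nu)$.*

The inner expectations are over the mechanism's coins only. Since $a\le T^{1/2+2^{-L-1}}$, equation (2) gives
$$\rho\le(1+\sigma)\sqrt T\,(\log T)^{O(\log d)}\qquad\text{for }L=\lceil\log_2\log_2T\rceil,$$
$$\rho\le(1+\sigma)\,d^{O(\log(1/\eta))}\,T^{1/2+\eta}\log T\qquad\text{for }L=\lceil\log_2(1/\eta)\rceil,\ 0<\eta\le\tfrac12.$$
For a fixed market, the first bound matches Theorem 1.1 up to logarithmic factors. Neither bound depends on $|\Omega|$.

Kandasamy et al. prove a worst-case lower bound of order $T^{2/3}$ on $\mathbb E[\bar R_T]$. This is consistent with our $\sqrt T$ bounds, because $\bar R_T$ takes a maximum inside the expectation and so counts zero-mean fluctuations of the prices. With $L=1$, Theorem 3 attains their exponent for $\bar R_T$ in every equilibrium.

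The bounds above average over the prior. Under a diffuse prior, they also hold for each value profile separately.

**Corollary 4.** *Suppose that all rewards are independent Bernoulli variables given $v$, that $\zeta$ is independent of $(v,X)$, and that $v$ has density at least $1/T$ on $[0,1]^d$. Then in every stable profile, the four regret bounds of Theorem 3 hold conditionally on $v$, for every $v\in[0,1]^d$.*

### 6.3 Asymptotic truthfulness and individual rationality

An unsophisticated agent loses little by simply reporting her rewards.

**Proposition 5.** *In every stable profile, $\mathbb E[U_{iT}]\ge-2\rho$. An agent who replaces her bids by truthful ones, and otherwise behaves as before, loses at most $4\rho$ in expectation. Moreover, for every prior, truthful bidding by all agents is a $4\rho$-equilibrium.*

### 6.4 Discussion

Algorithm 1 asks more of the seller than VCG-Learn does. She must know $T$, commit to hidden randomisation, and defer the charges, which can be negative. Our guarantees concern unilateral deviations and do not cover cartels with binding side payments. We do not claim that truthful bidding is a dominant strategy.

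The constants are large, and the tolerance $\delta$ is very small. Some limit on the tolerance is unavoidable: Theorem 1.2 and Proposition 5 show that it cannot be raised to $12\rho$.

## 7 Proof of Theorem 1

**Part 1.** Let $\Delta=1/(2\sqrt T)$. Agent 2 has value $1/2$, and agent 1 has value $1/2\pm\Delta$ with equal probability. Rewards are independent Gaussians with unit variance, and signals are uninformative. The play is a function of agent 1's $T$ rewards for the item and of independent randomness. So its two laws satisfy $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le2T\Delta^2=1/2$.

For any event $F$, we have $\mathbb P_+(F)+\mathbb P_-(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ (Tsybakov, 2009, Lemmas 2.1 and 2.6). Take $F$ to be the event that agent 1 receives the item at most $T/2$ times. Then
$$\mathbb E[R_T]\ge\frac12\cdot\frac{T\Delta}2\cdot\frac12e^{-1/2}\ge\frac{\sqrt T}{30}.$$

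**Part 2.** Let the agents act as truthful agents with values $0$ and $1$ would. Agent 2 then receives the item at least $T-R$ times in expectation, which gives the regret bound.

Fix one agent's strategy. Each strategy of the other yields an expected number of items $q$ and an expected payment $p$. Since rewards are noiseless, the set of attainable pairs $(q,p)$ does not depend on her value. Let $(q_x,p_x)$ result from acting as a truthful agent with value $x$.

For agent 1, the regret bound at values $(2/3,1)$ gives $q_{2/3}\le3R$. The equilibrium conditions for her values $2/3$ and $0$ give, for any attainable $(q,p)$,
$$\tfrac23q-p\le\tfrac23q_{2/3}-p_{2/3}+\varepsilon\le2R-p_0+2\varepsilon\le(\tfrac23q_0-p_0)+2(R+\varepsilon).$$
For agent 2, the regret bound at values $(0,1/3)$ gives $q_{1/3}\ge T-3R\ge q_1-3R$. The conditions for her values $1/3$ and $1$ give
$$\tfrac13q-p\le(q_{1/3}-p_{1/3})-\tfrac23q_{1/3}+\varepsilon\le(\tfrac13q_1-p_1)+2(R+\varepsilon).$$

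**Part 3.** VCG-Learn lets an agent submit a single bid in advance. Let agent 1 bid $0$ for the item and agent 2 bid $1$, with both bidding $0$ for not receiving it. The $O(T^{2/3})$ exploration rounds are fixed and free. On every other round, agent 2 receives the item and nobody pays.

On those rounds an agent's price is computed from her opponent's bid. So however agent 1 deviates, she pays $1>2/3$ whenever she receives the item, and $0$ otherwise. However agent 2 deviates, she pays $0$ and cannot receive the item more often. Hence neither can gain. ∎

## 8 Proofs of Results in Section 6

Section 8.1 evaluates utilities when bids are accurate, and Section 8.2 studies the deviation we use. Sections 8.3–8.5 prove the results. Routine estimates on the parameters are collected in Lemma 9 at the end.

**Notation & Definitions:** Let $\mathcal E$ be the event that $|\hat v_i^N(s)-v_i(s)|\le\nu/\sqrt N$ for all $i$, $s$ and $N\le T$. Rounding to the grid adds at most $1/T$ to the error of a sample mean. The sub-Gaussian tail bound at radius $4\sigma dLJ/\sqrt N$ therefore gives
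$$\mathbb P(\mathcal E^c\mid v)\le2dT\,e^{-8(dLJ)^2}\le\delta.\tag{5}$$

An occasion with truthful bid $\hat v_i^N$ has *width* $w=\nu/\sqrt N\ge1/T$. The width $w_k$ of stage $k$ satisfies $\theta_k\ge6mw_k$ by Lemma 9. A trial bid in stage $k$ is *generous* if $\hat e(x)\ge\hat e(\bot)-\theta_k$ for all $x$. The *error* of agent $i$'s bid $b$ is $e=b-v_i$. On $\mathcal E$ we have $|e-\hat e|\le w$. So on $\mathcal E$, an accurate or generous bid satisfies its defining inequality with $e$ in place of $\hat e$ and the tolerance doubled.

Let $V_k^*=\max_{\Omega_k}V$, and let $\bar T_k$ be the total length of the auctions in stages $k,\dots,L$. Let $M$ be the number of occasions, and put $Q=2^{2d^2L}$.

### 8.1 Utilities under accurate bids

Let $\bar U_i$ be agent $i$'s expected utility given $Z$ and real mode. Only $\Lambda$ is then random. The bid at audit level $\ell$ does not depend on whether the audit will continue, and $\mathbb P(\Lambda\ge\ell)=2^{-\ell}$. So the mean of (3) telescopes to $\phi_i(c^H,\omega)$. Substituting this in (4),
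$$\bar U_i=F_i-\bar T_1V^*_{-i}+\sum_\alpha T_\alpha\,y_i^\alpha+\xi_i.\tag{6}$$
Here $F_i\in[0,T-\bar T_1]$ is her expected value from stage 0 and the audit, which no bid affects. The other terms are
$$\xi_i=\sum_\alpha T_\alpha\big(\phi_i(v,r_\alpha)-\phi_i(c^H,r_\alpha)\big)$$
and, for an auction with winner $o$ and reference option $r$,
$$y_i=v_i(o)+B_{-i}(o)-B_{-i}(r)+V_{-i}(r)=V(o)+\beta(o)+\sum_{j\ne i}\big(e_j(o)-e_j(r)\big).\tag{7}$$
Agent $i$'s own bids enter (6) only through the winners.

The subsidies total at most $18d^2\sum_k\tau_{k+1}\le\rho\le T$. Hence (4) gives $|\bar U_i|\le(4n+2)T$ for arbitrary bids. In decoy mode, $|U_{iT}|\le T+1$. Let $Y_i^k$ be $\xi_i$ plus the sum of $T_\alpha y_i^\alpha$ over stages $k,\dots,L$.

**Lemma 6.** *Let $Z\in\mathcal E$, and run real mode from any history.*

1. *If the bids in the leader auction of stage $k$ are accurate, then $V(\lambda_k)\ge V_k^*-2n\theta_k$ and $|y_i-V_k^*|\le4n\theta_k$.*
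2. *If all trial bids in stage $k$ are generous, then $V^*_{k+1}=V^*_k$.*
3. *If the bids in a trial of stage $k$ are accurate, and $\Psi$ is the maximum of $V$ over its menu, then the winner $o$ has $V(o)\ge\Psi-7n\theta_k$, and $|y_i-\Psi|\le7n\theta_k$.*
4. *If the other agents' audit bids are accurate, then $|\phi_i(c^\ell,\omega)-\phi_i(v,\omega)|\le12d\nu/\sqrt{A_\ell}$ for all $\ell,\omega$, and $|\xi_i|\le\tau_{L+1}/2$.*
5. *If all bids in stages $k,\dots,L$ and in the audit are accurate, then $|Y_i^k-\bar T_kV_k^*|\le\tau_k$. Moreover, the sum of $T_\alpha(V_k^*-V(o_\alpha))$ over these stages is at most $\tau_k$.*

*Proof.* (1) The leader maximises $V+\sum_je_j$ over $\Omega_k$, and $\operatorname{osc}e_j\le2\theta_k$. This gives the first bound, and (7) gives the second.

(2) The winner of a trial maximises $G(o)=V(o)+\beta(o)+\sum_j(e_j(o)-e_j(\bot))$. Let $\omega^*$ maximise $V$ over $\Omega_k$. In any trial whose menu contains $\omega^*$,
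$$G(\omega^*)\ge V_k^*+3n\theta_k-2n\theta_k>V(\lambda_k)=G(\bot).$$
So every pair $(j,s_j(\omega^*))$ is retained, and $\omega^*\in\Omega_{k+1}\subseteq\Omega_k$.

(3) Accuracy gives $V-2n\theta_k\le G\le V+5n\theta_k$ on the menu. So $G(o)\in[\Psi-2n\theta_k,\Psi+5n\theta_k]$. Both claims follow, since $V(o)\ge G(o)-5n\theta_k$ and $|y_i-G(o)|\le2\theta_k$.

(4) The difference is at most $\sum_{j\ne i}\operatorname{osc}e_j\le12d\nu/\sqrt{A_\ell}$. Since $A_H>T/(8d)$, Lemma 9 gives $|\xi_i|\le34d^{3/2}\nu\sqrt T\le\nu Da/2\le\tau_{L+1}/2$.

(5) In each trial of stage $k$ we have $V(\lambda_k)\le\Psi\le V^*_k$. By (1) and (3), both $y_i^\alpha$ and $V(o_\alpha)$ are within $9n\theta_k$ of $V_k^*$ in every auction of the stage. These auctions have total length at most $37d^2N_k$, so they contribute at most $333\,nd^2N_k\theta_k=1998d^3\tau_{k+1}$ to either quantity. The remaining terms contribute at most $\tau_{k+1}$. This follows from (4) if $k=L$, and from (2) and backward induction otherwise. The total is at most $\tau_k$. ∎

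### 8.2 Nudging a bid

Consider a bid $b$ at an occasion of width $w$, and let $\theta\ge6mw$. A *$\theta$-split* partitions the labels into nonempty sets $\mathcal X^+,\mathcal X^-$ such that
$$\hat e(x)-\hat e(y)>\theta/m\qquad\text{for all }x\in\mathcal X^+,\ y\in\mathcal X^-.$$
There are at most $m+1$ labels. So if $\hat e(x_0)-\hat e(y_0)>\theta$, sorting the distortions gives a $\theta$-split with $x_0\in\mathcal X^+$ and $y_0\in\mathcal X^-$.

The *nudged bid* is $b'=b-\frac1T\mathbf 1_{\mathcal X^+}$. For $x\in\mathcal X^+$ and $y\in\mathcal X^-$, the difference $b(y)-b(x)$ is a multiple of $1/T$ that is smaller than $\hat v(y)-\hat v(x)\le1$. Hence $\operatorname{osc}b'\le1$, and $b'$ becomes a legal bid after adding a constant. Adding a constant to a bid changes nothing in Algorithm 1, so we ignore it.

**Lemma 7.** *Let $Z\in\mathcal E$, and let agent $i$ nudge a bid along a $\theta$-split, with all other bids at that occasion fixed.*

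1. *If the real-mode winner changes from $o$ to $o'$, then her label for $o'$ lies in $\mathcal X^-$, and $y_i$ increases by at least $\theta/(2m)$.*
2. *Given that this bid is tested, her expected utility increases by at least $1/(2(m+1)^2T^2)$.*

*Proof.* Let $e'=b'-v_i$. For $x\in\mathcal X^+$ and $y\in\mathcal X^-$,
$$e'(x)-e'(y)>\theta/m-2w-1/T\ge\theta/(2m).\tag{8}$$

(1) Ties are broken in a fixed order, so the nudge must have raised the score of $o'$ relative to that of $o$. Thus her labels for $o$ and $o'$ lie in $\mathcal X^+$ and $\mathcal X^-$ respectively. Since $o'$ wins under $b'$,
$$(v_i+B_{-i})(o')-(v_i+B_{-i})(o)\ge e'(o)-e'(o').$$
Now apply (7) and (8).

(2) Given the labels $x,y$, put $g=v_i(x)-v_i(y)$. Her expected utility in the test is
$$v_i(y)+\frac12\int_{-1}^{b(x)-b(y)}(g-p)\,dp=v_i(y)+\frac{(g+1)^2}4-\frac{(e(x)-e(y))^2}4.$$
The nudge leaves this unchanged if $x$ and $y$ are on the same side of the split. Otherwise, by (8), it reduces $|e(x)-e(y)|$ by $1/T$, and so reduces the square by at least $1/T^2$. The latter case has probability at least $2/(m+1)^2$. ∎

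An *elimination step* consists of an event $\mathcal G\subseteq\mathcal E$ determined by $Z$, together with a rule. Using only the occasion, the history and the distortion, the rule declares some bids *bad* and assigns a split to each bad bid.

For each triple $(i,\alpha,h)$, consider the following deviation. At occasion $\alpha$ after history $h$, agent $i$ nudges her intended bid if it is bad. In every other respect, including her messages and later bids, she acts as her original strategy would *had she submitted the intended bid*. This is well defined, because decoy mode can produce any winner after any bids. The deviation leaves every other function $b_j^{\alpha'}(Z,h')$ unchanged.

We call the step *valid* if, for every $Z\in\mathcal G$, none of these deviations decreases the deviator's $\bar U_i$.

**Lemma 8.** *Consider a valid step in a stable profile. Let $\mathcal G'$ be the event that $\mathcal G$ holds and no bid $b_i^\alpha(Z,h)$ is bad. Then*
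$$\mathbb P(\mathcal G'^c)+\delta\le T^8Q^2\big(\mathbb P(\mathcal G^c)+\delta\big).$$

*Proof.* Fix $(i,\alpha,h)$, and let $\mathcal B$ be the event that $b_i^\alpha(Z,h)$ is bad. A truthful bid has no split, so we may assume that agent $i$ plays a $\delta$-best response. We bound her expected gain from the deviation given $Z$.

Outside $\mathcal B$ the gain is zero. Outside $\mathcal G$ it is at least $-T^2$, by the bounds on utilities in Section 8.1. On $\mathcal G\cap\mathcal B$ she loses nothing in real mode. In decoy mode, the deviation matters only if $h$ occurs and this bid is tested. By Lemmas 7 and 9, her gain on $\mathcal G\cap\mathcal B$ is at least
$$\frac1T\cdot\frac1Q\cdot\frac1{nM}\cdot\frac1{2(m+1)^2T^2}\ge\frac1{QT^4}.$$
Her overall gain is at most $\delta$, so $\mathbb P(\mathcal G\cap\mathcal B)\le QT^4(\delta+T^2\,\mathbb P(\mathcal G^c))$. A union bound over the at most $nMQ\le TQ$ triples completes the proof. ∎

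### 8.3 Proof of Theorem 2

We start from $\mathcal G=\mathcal E$ and apply a sequence of elimination steps, replacing $\mathcal G$ by $\mathcal G'$ each time. If real mode does not reach $h$, or the nudge does not change a winner, then $\bar U_i$ is unchanged by (6). So validity need only be checked when a winner changes.

**The audit.** Declare inaccurate audit bids bad, and use any $6mw$-split. Audit bids affect no winner, so this step is valid.

We now treat the stages in the order $k=L,L-1,\dots,1$. On reaching stage $k$, the current event $\mathcal G$ guarantees that all bids in later stages and in the audit are accurate, after every history. For $k=L$ we skip Steps 1 and 2.

**Step 1: trial bids are generous.** Declare a trial bid of stage $k$ bad if it is not generous. Such a bid has a $\theta_k$-split with $\bot\in\mathcal X^+$.

Suppose the nudge changes the winner. By Lemma 7, the agent gains at least $N_k\theta_k/(2m)=3\tau_{k+1}$ in this trial, and the new winner is not $\bot$. The other trials are unaffected. So the set of retained pairs can only grow, and $V^*_{k+1}$ does not decrease. By Lemma 6.5, applied to both continuations, $Y_i^{k+1}$ falls by at most $2\tau_{k+1}$. No other term of (6) changes, so the step is valid.

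**Step 2: trial bids are accurate.** On the current event, all trial bids of stage $k$ are generous. Declare one bad if it is generous but not accurate. It then has a $\theta_k$-split with $\bot\in\mathcal X^-$. The nudged bid is still generous, since its distortions on $\mathcal X^+$ remain above the distortion at $\bot$.

By Lemma 6.2, $V^*_{k+1}=V^*_k$ with or without the nudge. As in Step 1, a change of winner gains at least $3\tau_{k+1}$ and loses at most $2\tau_{k+1}$. The step is valid.

**Step 3: leader bids are accurate.** We use $J$ elimination steps, with $\theta=2^q\theta_k$ for $q=J-1,\dots,0$. Before each one, all leader bids of stage $k$ satisfy $\operatorname{osc}\hat e\le2\theta$ on the current event. This holds initially because $2^J\theta_k\ge2$. Declare a leader bid of stage $k$ bad if $\operatorname{osc}\hat e>\theta$, and use any $\theta$-split. Suppose the nudge changes the leader from $\lambda$ to $\lambda'$.

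If $k=L$, the auction has length at least $T/2$. The agent gains at least $T\theta_L/(4m)=\frac32\tau_{L+1}$ in it. The only other term of (6) that changes is $\xi_i$, which falls by at most $\tau_{L+1}$ by Lemma 6.4.

If $k<L$, her gain in the leader auction is at least
$$36d^2N_k\cdot\frac{\theta}{2m}=18\,ndN_k\theta.\tag{9}$$
The other agents' errors have oscillation at most $2\theta+2w_k\le3\theta$. Since $y_i$ increases, (7) implies $V(\lambda')\ge V(\lambda)-3n\theta$. With leader $\lambda$, the maximum welfare on the menu of trial $(j,s)$ is
$$\Psi_{js}(\lambda)=\max\big(\{V(\lambda)\}\cup\{V(\omega):\omega\in\Omega_k,\ s_j(\omega)=s\}\big).$$
Hence $\Psi_{js}(\lambda')\ge\Psi_{js}(\lambda)-3n\theta$.

After either leader, all subsequent bids are accurate. By parts 2, 3 and 5 of Lemma 6, the trials of stage $k$ and $Y_i^{k+1}$ together contribute to (6) an amount within $7ndN_k\theta_k+\tau_{k+1}$ of
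$$N_k\sum_{(j,s)}\Psi_{js}(\text{leader})+\bar T_{k+1}V_k^*.$$
So the change of leader costs her at most
$$3ndN_k\theta+14ndN_k\theta_k+2\tau_{k+1}\le18\,ndN_k\theta,$$
where we used $2\tau_{k+1}=N_k\theta_k/(3m)$. This is covered by (9). Each of the $J$ steps is therefore valid, and after the last one all leader bids of stage $k$ are accurate.

**The failure probability.** We have used at most $1+L(J+2)\le2LJ$ steps. From now on $\mathcal G$ denotes the final event, namely that $\mathcal E$ holds and all bids $b_i^\alpha(Z,h)$ are accurate. By (5) and Lemmas 8 and 9,
$$\mathbb P(\mathcal G^c)\le2\delta\,(T^8Q^2)^{2LJ}\le2\cdot2^{-4(dLJ)^2}\cdot2^{2(dLJ)^2}\le T^{-d^2}.\qquad∎$$

### 8.4 Proof of Theorem 3

We always have $|P_i|\le4n2^H\le T$, so $R_T$ and $|R_{iT}|$ are at most $T^3$. The event $\mathcal G^c$ thus contributes at most $1$ to their expectations. Decoy mode contributes at most $2n$.

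Now fix $Z\in\mathcal G$ and consider real mode. By Lemma 6.5 with $k=1$, the expected welfare regret is at most $\rho+2n(T-\bar T_1)$. By the same lemma and (6),
$$|\bar U_i-Tu_i^*|\le\rho+|F_i-(T-\bar T_1)u_i^*|\le\rho+(T-\bar T_1).$$
Lemma 9 gives $2n(T-\bar T_1)\le\rho/2$, and the first two bounds follow. The third follows from (1).

For the VCG regret we use $\bar R_T\le nR_T+\sum_{i=1}^n|R_{iT}|$. It remains to bound the fluctuation of $U_{iT}$ around $\bar U_i$. Let $\epsilon_\ell=12d\nu/\sqrt{A_\ell}$. By (3) and Lemma 6.4,
$$\mathbb E_\Lambda|P_i(\omega)-\phi_i(v,\omega)|\le\epsilon_0+\sum_{\ell=1}^H(\epsilon_\ell+\epsilon_{\ell-1})\le82\,d\nu/\sqrt a.$$
The mean absolute deviation of a variable from its mean is at most twice that from any constant. So the charges contribute at most $164\,d\nu T/\sqrt a$ to $\mathbb E_\Lambda|U_{iT}-\bar U_i|$. Likewise, the values received contribute at most twice the expected length of the audit, which is at most $2(T-\bar T_1)$. Altogether $\mathbb E|R_{iT}|\le2\rho+164\,d\nu T/\sqrt a$, which gives the fourth bound.

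Finally, $2^H/A_0=A_H/A_0^2\le1/(4d)$. So on $\mathcal G$,
$$|P_i(\omega)|\le2n+\epsilon_0+\sum_{\ell=1}^H2^\ell(\epsilon_\ell+\epsilon_{\ell-1})\le2n+50\sqrt d\,\nu.$$
The charge (4) is then $O(\sqrt d\,\nu T)$ in absolute value, and it is spread over at least $T/2$ rounds. In decoy mode, all prices lie in $[-1,1]$. ∎

### 8.5 Proofs of Corollary 4 and Proposition 5

**Proof of Corollary 4.** For $0\le q\le T$ and $z\in[0,1]$,
$$z^q(1-z)^{T-q}\le\binom Tq^{-1}=(T+1)\int_0^1x^q(1-x)^{T-q}\,dx.$$
Multiplying over the $d$ reward sequences shows that the law of $(X,\zeta)$ given $v$ is at most $T(T+1)^d$ times its unconditional law. Accuracy of the bids depends only on $(X,\zeta)$. With Theorem 2 and (5), this gives
$$\mathbb P(\mathcal G^c\mid v)\le T(T+1)^dT^{-d^2}+\delta\le T^{-3},$$
since $d\ge4$. The regret bounds in Section 8.4 need only this estimate. ∎

**Proof of Proposition 5.** The first claim follows from Theorem 3 and $u_i^*\ge0$. If agent $i$ substitutes truthful bids while sending the same messages, all bids remain accurate on $\mathcal G$. Section 8.4 used nothing else about the profile. So her expected utility is within $2\rho$ of $T\,\mathbb E[u_i^*]$ both before and after the change.

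For the last claim, let the other agents be truthful and let agent $i$ use any strategy. On $\mathcal E$, equation (7) gives $y_i\le V^*+5n\theta_k$ in stage $k$, whichever option wins. Lemma 6.4 still bounds $\xi_i$. Summing as in Lemma 6.5 and Section 8.4 gives $\mathbb E[U_{iT}]\le T\,\mathbb E[u_i^*]+2\rho$. Truthful bidding earns at least $T\,\mathbb E[u_i^*]-2\rho$, because the truthful profile is stable. ∎

### 8.6 A technical lemma

**Lemma 9.** *If $\rho\le T$, the following hold.*

1. *Stages $0,\dots,L-1$ take at most $T/4$ rounds, and $H\ge0$. In particular, at least $T/2$ rounds remain after the audit.*
2. *$\nu Da\le\tau_{L+1}$, and $\theta_k\ge6mw_k$ for $1\le k\le L$.*
3. *$2n(T-\bar T_1)\le\rho/2$.*
4. *Each occasion has at most $Q$ histories, and each has probability at least $1/Q$ in decoy mode. Moreover, $2nM(m+1)^2\le T$ and $T^8Q^2\le2^{d^2LJ}$.*

*Proof.* We have $a\ge\sqrt T\ge T/a\ge\rho/a\ge L^2J(2000d^3)^2$. In particular, $a\ge D$ and $J\ge8$.

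(1) For $k<L$ we have $N_k\le2a^{2-2^{-k}}/D\le2T/D$. Each stage takes at most $37d^2N_k$ rounds, and $74d^2L/D\le1/4$. Also $d\lceil a\rceil\le\rho/4\le T/4$, so $H\ge0$.

(2) We have $\nu Da=1200(1+\sigma)d^3L^2Ja\le\tau_{L+1}$. For $1\le k\le L$, we have $N_k\le a^{2-2^{-k}}$ and $\sqrt{N_{k-1}}\ge a^{1-2^{-k}}/\sqrt D$. Hence $N_kw_k\le\nu a\sqrt D\le\tau_{k+1}$.

(3) We have $T-\bar T_1=dN_0+dA_0(1+H/2)\le2dJa$, using $H\le J$.

(4) There are at most $2dL$ auctions, each with at most $m^n+1\le2^d$ options. This gives the claims about histories. Next, $M\le3dLJ$, so $2nM(m+1)^2\le12d^3LJ\le T$. Finally, $\log_2(T^8Q^2)\le8J+4d^2L\le d^2LJ$, because $d\ge4$ and $J\ge8$. ∎

## 9 Conclusion

A seller who sees no rewards and knows no prior can still learn the VCG outcome at the $\sqrt T$ rate, up to logarithmic factors, whichever equilibrium the agents play. She also collects the VCG revenue in expectation to the same accuracy. Two questions remain.

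The first concerns the market size. Each stage multiplies the influence of later play by $O(d^3)$, which makes the power of $\log T$ grow with $d$. We do not know whether $\mathrm{poly}(d,\log T)\sqrt T$ regret is attainable in all equilibria.

The second concerns robustness. Our induction needs a known horizon and agents who respond to very small gains. It would be useful to determine the best guarantee over all $\varepsilon$-equilibria as a function of $\varepsilon$, and whether any guarantee survives when the seller does not know $T$.
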